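# Spurious communities in regular stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regular stochastic block model, a $d$-regular graph is built from $k$ communities of $n$ vertices, each inducing a regular graph. We ask whether this property alone singles out the communities. For assortative degree matrices with $d/k$ a large integer, we find two sharp thresholds as $n\to\infty$. Other sets of $n$ vertices inducing regular graphs appear at $k\sim(2\pi d/e^2)^{1/3}$, but they can be assembled into a partition only from $k\sim(2\pi d)^{1/3}$ onward. Between the thresholds we determine how many can be chosen disjoint. We also find the asymptotic size of the largest regular induced subgraph that is not a union of communities.

## 1. Introduction

The subject of this paper is the *regular stochastic block model* (RSBM), a random network in which the number of neighbours that a vertex has in each hidden community is prescribed exactly. A community is often thought of as a group that can be recognized from its internal connections, however the rest of the network is divided. In the RSBM, the internal mark of a community is that it induces a regular graph. We call a set a *spurious community* if it has the size of a community and induces a regular graph, but is not a community. When do such sets exist, and how much of the graph can disjoint ones cover?

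The classical stochastic block model was introduced in [8] and is surveyed in [1]. At bounded average degree it has isolated vertices, so its communities cannot be determined exactly. Brito, Dumitriu, Ganguly, Hoffman and Tran [5] introduced the RSBM with two communities. They proved that its partition is unique when the intra-cluster degree $d_1$ exceeds the inter-cluster degree and both are large, by showing that no other set of the right size induces a $d_1$-regular graph.

Karmakar and Podder [11] extended uniqueness to a fixed number $k\ge3$ of communities, for degree matrices with large entries obeying certain inequalities. Their argument, which suggested our question, also starts from a single regular set [11, Proposition 3.2], but it uses the rest of a competing partition when the intra-cluster degrees differ. Neither paper considers how large $k$ may be. In unplanted random regular graphs of large degree, Isaev et al. [9] exclude all nontrivial equitable partitions, in which the degrees between parts are constrained too.

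Regular induced subgraphs have been studied in dense random graphs. Krivelevich, Sudakov and Wormald [12] showed that the largest one in $G(N,1/2)$ has between $N^{2/3}/\omega$ and $2N^{2/3}$ vertices, for any $\omega\to\infty$. Inhomogeneous dense graphs are treated in [6]. Our exponent $1/3$ comes from the same balance between entropy and a local limit theorem as in [12]. At bounded degree, however, the sets have linear size, and the planted communities and their perturbations have to be separated from the accidental sets.

We now describe the results and the organization of the paper. After the preliminaries in §1.1–§1.3, we exclude spurious communities in §2 and construct them in §3. Both theorems apply to every degree matrix. They match for assortative matrices with $d/k$ a large integer, and then give the following picture, up to factors tending to $1$ as the degrees grow.

- If $k^3<2\pi d/e^2$, there is no spurious community.
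- If $2\pi d/e^2<k^3<2\pi d$, there are exponentially many. The largest fraction $x$ of the graph covered by disjoint ones solves
$$(1-x)^{2(1-x)/x}=\frac{k^3}{2\pi d}.$$
The planted partition is still the only partition into regular sets of size $n$.
- If $k^3>2\pi d$, there are exponentially many partitions into spurious communities.

The spurious communities we construct have degree $d/k$. When all entries of the matrix are equal, this is the degree of the true communities.

Theorem 2.1 contains the uniqueness theorems of [5] and [11], without their inequalities between entries. For $k=1$, our results say that the largest proper regular induced subgraph of a random $d$-regular graph has $(1+o_d(1))(e^2/2\pi d)^{1/3}N$ vertices, which also appears to be new.

We use the entropy functional of Bowen [4] and Backhausz and Szegedy [2], small subgraph conditioning [13, 10], and Laplace summation over lattices as in [7]. That the first moment can locate the threshold for rigid local constraints was observed in other models by Zdeborová and Mézard [14].

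### 1.1. Notations

Logarithms are natural. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, and $H(\alpha)$ and $\mathrm{kl}(q\|\alpha)$ in the Bernoulli case. Besides Pinsker's inequality, we use the standard bounds
$$\mathrm{kl}(q\|\alpha)\ge\frac{(q-\alpha)^2}{2\max(q,\alpha)},\qquad \mathrm{KL}(P\|Q)\ge-2\log\sum\sqrt{PQ}\ge\sum(\sqrt P-\sqrt Q)^2. \tag{1.1}$$
Put $\psi(x)=-\frac{1-x}{x}\log(1-x)$, which decreases from $\psi(0)=1$ to $\psi(1)=0$. A law with $m$ atoms of mass $\alpha$ and one of mass $1-m\alpha$ has entropy $m\alpha(\log(1/\alpha)+\psi(m\alpha))$.

A nonempty vertex set is *regular* if it induces a regular graph. "A.a.s." means with probability tending to $1$ as $n\to\infty$, all other parameters being fixed.

### 1.2. Description of the model

Let $A=(a_{ij})$ be a symmetric $k\times k$ matrix of positive integers with row sums $d$ and least entry $a$. Take clusters $\mathcal C_1,\dots,\mathcal C_k$ of size $n$, with every $a_{ii}n$ even, and put $N=kn$. Independently, place a uniform $a_{ii}$-regular graph on each $\mathcal C_i$ and a uniform $a_{ij}$-regular bipartite graph between each pair $\mathcal C_i,\mathcal C_j$.

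Fix any constant $C_0\ge1$. We call $A$ *assortative* if it is positive semidefinite and its entries are at most $C_0a$. This includes the usual model, with off-diagonal entries $a$ and a common diagonal entry in $[a,C_0a]$. Set
$$d_0=ka,\qquad d_*=\begin{cases}d&\text{if $A$ is assortative},\\ d_0&\text{otherwise.}\end{cases}$$
Thus $d_0\le d_*\le C_0d_0$.

### 1.3. Configuration model and profiles

Give each vertex of $\mathcal C_i$ half-edges at *ports* $1,\dots,d$, of which $a_{ij}$ have *type* $(i,j)$. Match those of type $(i,j)$ uniformly with those of type $(j,i)$. The result is simple with probability bounded away from zero [3], and is then distributed as the RSBM. We may therefore work in this model.

Given a colouring of the vertices, the *star* $(x;y_1,\dots,y_d)$ of a vertex lists its colour and the colours seen through its ports. The half-edge at port $p$ receives the *label* $(x,y_p)$.

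For laws $\Pi_1,\dots,\Pi_k$ on stars, let $\nu_i$ be the law of $x$ under $\Pi_i$. Let $\theta_{ij}(x,y)=\nu_i(x)q_{ij}(y|x)$ be the law of the label at a uniform port of type $(i,j)$. We call $\Pi=(\Pi_i)$ a *profile* if $\theta_{ij}(x,y)=\theta_{ji}(y,x)$. The empirical laws of the stars of a colouring in the $k$ clusters form its profile.

An assignment of stars to vertices comes from a colouring exactly when it is *compatible* with the matching, meaning that labels $(x,y)$ are matched to labels $(y,x)$. By Stirling's formula, the expected number of colourings with a given attainable profile is $n^{O(1)}e^{N\Phi(\Pi)}$, where
$$\Phi(\Pi)=\frac1k\sum_i\Big[H(\Pi_i)-\frac12\sum_ja_{ij}H(\theta_{ij})\Big].$$
Let $Q_{i,x}$ be the product law that gives each port of type $(i,j)$ the law $q_{ij}(\cdot|x)$, and let $\kappa_{i,x}=\sum_ja_{ij}\mathrm{KL}(q_{ij}(\cdot|x)\|\nu_j)$. The chain rule and the symmetry of $A$ give
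$$\Phi(\Pi)=\frac1k\sum_i\Big[H(\nu_i)-\sum_x\nu_i(x)\Big(\frac{\kappa_{i,x}}2+\mathrm{KL}(\Pi_i(\cdot|x)\|Q_{i,x})\Big)\Big]. \tag{1.2}$$
We also note that if a law $P$ is supported on an event $E$, then
$$\mathrm{KL}(P\|Q)=-\log Q(E)+\mathrm{KL}(P\|Q(\cdot|E)). \tag{1.3}$$

## 2. Almost sure absence of spurious communities

Our first main result is the following.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$, and let $d_0$ be sufficiently large in terms of $\varepsilon$ and $C_0$. Then the following hold a.a.s.*

1. *Every regular set with more than $(1+\varepsilon)(e^2/2\pi d_*)^{1/3}N$ vertices is a union of clusters.*
2. *If $1\le m\le k$ and $k^3\le(1-\varepsilon)\,2\pi d_*e^{-2\psi(m/k)}$, there are no $m$ disjoint spurious communities.*
3. *If $k^3\le(1-\varepsilon)\,2\pi d_*$, the clusters form the only partition into regular sets of size $n$.*

We attach a price to each regular set and compare it with the available entropy. Put
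$$g(v)=-\log\Big(\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos\xi)}\,d\xi\Big).$$
This function is increasing, is at least a constant times $\min(v,1)$, and equals $\frac12\log(2\pi v)+o(1)$ as $v\to\infty$. By Fourier inversion, a sum of independent indicators with variance $v$ takes no value with probability above $e^{-g(v)}$.

For a regular set $D$, let $\alpha=|D|/N$, $\alpha_i=|D\cap\mathcal C_i|/n$ and $w_i=\alpha_i/(k\alpha)$. When $\alpha_i>0$, let $q_{ij}$ be the fraction of half-edges of type $(i,j)$ at $D$ that lead into $D$. Define
$$\kappa_i=\sum_ja_{ij}\,\mathrm{kl}(q_{ij}\|\alpha_j),\qquad v_i=\sum_ja_{ij}q_{ij}(1-q_{ij}),\qquad \chi(D)=\sum_iw_i\Big(\frac{\kappa_i}2+g(v_i)\Big).$$

**Lemma 2.2.** *A.a.s., all disjoint regular sets $D_1,\dots,D_m$ with $m\le k$ satisfy*
$$\sum_x\frac{|D_x|}N\chi(D_x)\le\frac1k\sum_iH(\nu_i)+n^{-3/4},$$
*where $\nu_i$ refers to the colouring equal to $x$ on $D_x$ and to $0$ elsewhere.*

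*Proof.* There are polynomially many profiles. By Markov's inequality, a.a.s. every colouring with at most $k+1$ colours has $\Phi\ge-n^{-3/4}$. In (1.2), discard the term $x=0$. For $x\ge1$, data processing gives $\kappa_{i,x}\ge\kappa_i(D_x)$. Now apply (1.3) to the event that the number of ports showing $x$ equals the degree of $D_x$. ∎

**Proposition 2.3.** *Let $\delta>0$, and let $d_0$ be large in terms of $\delta$ and $C_0$. A.a.s., every regular set $D$ of density $\alpha\ge(2\pi d_*)^{-1/3}$ that is not a union of clusters satisfies $\chi(D)\ge\frac12\log(2\pi d_*\alpha)-\delta$.*

*Proof of Theorem 2.1.* Suppose there are $m$ disjoint such sets of density $\alpha$. Lemma 2.2 and concavity of entropy give
$$\tfrac12\log(2\pi d_*\alpha)-2\delta\le\log(1/\alpha)+\psi(m\alpha).$$
For small $\delta$, the case $m=1$ proves (1), and the case $\alpha=1/k$ proves (2).

In a second partition into regular sets of size $n$, the $m\ge1$ spurious parts fill exactly $m$ clusters. Then $\frac1k\sum_iH(\nu_i)\le\frac mk\log k$, so the inequality holds with $\psi$ replaced by $0$. This proves (3). ∎

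We turn to Proposition 2.3. Put $u_i=\sum_ja_{ij}\alpha_j(1-\alpha_j)$. Writing $q_{ij}=\sin^2s$ and $\alpha_j=\sin^2t$, we get from (1.1) that
$$\mathrm{kl}(q_{ij}\|\alpha_j)\ge\sin^2(s-t)\ge(\sin s\cos s-\sin t\cos t)^2.$$
The triangle inequality then gives $\kappa_i\ge(\sqrt{u_i}-\sqrt{v_i})^2$. Hence
$$\frac{\kappa_i}4+g(v_i)\ge G(u_i),\qquad\text{where}\quad G(u)=\inf_{v\ge0}\Big[\frac{(\sqrt u-\sqrt v)^2}4+g(v)\Big]. \tag{2.1}$$
The function $G$ is nondecreasing, satisfies $G(u)\ge c\min(u,1)$ for an absolute $c>0$, and equals $\frac12\log(2\pi u)+o(1)$ as $u\to\infty$.

Define $\gamma\le\frac12$ by $\gamma(1-\gamma)=\frac1k\sum_j\alpha_j(1-\alpha_j)$. Then $u_i\ge d_0\gamma(1-\gamma)$, and $\gamma\le\alpha$ by concavity. Also $\gamma\ge1/(2N)$, since $D$ is not a union of clusters. The expansion
$$H(t)=\log2-\sum_{j\ge1}\frac{(1-4t(1-t))^j}{2j(2j-1)}$$
shows that $H(t)$ is a concave function of $t(1-t)$. So Lemma 2.2 gives
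$$\frac1k\sum_i\alpha_iG(u_i)\le H(\gamma)+n^{-3/4}\le\gamma\log(e/\gamma)+n^{-3/4}. \tag{2.2}$$
Let $\gamma_0=e^{-\sqrt{d_0}}$. In the rest of this section, $O(\cdot)$ and $o(\cdot)$ refer to $d_0\to\infty$.

### 2.1. When $\gamma<\gamma_0$

We show that a.a.s. this case does not occur. Let $\mathcal U=\{j:\alpha_j>\frac12\}$, and let $W$ be the symmetric difference of $D$ and $\bigcup_{j\in\mathcal U}\mathcal C_j$. Put $\tau=|W|\ge1$ and $s=\tau/N$. Then $\gamma/2\le s\le2\gamma$, and $a|\mathcal U|\ge d_0(\alpha-s)\ge10$.

For $i\in\mathcal U$, inequality (2.2), together with $k\le d_0$ and $1/(2N)\le\gamma<\gamma_0$, gives $G(u_i)\le c\sqrt\gamma$. Hence $u_i\le\sqrt\gamma$. The number $h_i$ of half-edges at $W$ that point to $\mathcal C_i$ therefore satisfies
$$a\tau\le h_i\le2u_in\le3\sqrt s\,n. \tag{2.3}$$
So some vertex of $\mathcal C_i\setminus W$ has no neighbour in $W$, and the degree of $D$ must be $\sum_{j\in\mathcal U}a_{ij}$. Consequently, for $i\in\mathcal U$, no vertex of $\mathcal C_i\setminus W$ has exactly one edge to $W$.

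Fix $\mathcal U$ and $W$ with $a|\mathcal U|\ge10$, $s\le2\gamma_0$ and $h_i\le3\sqrt s\,n$ for $i\in\mathcal U$. Expose in turn the partners of these $h=\sum_{i\in\mathcal U}h_i\ge10\tau$ half-edges. Call a step *bad* if it lands in $W$ or at a vertex reached before. A step from $\mathcal C_j$ into $\mathcal C_i$ has at least $a_{ij}n/2$ possible outcomes, of which at most $a_{ij}(\tau+h_i)$ are bad. It is thus bad with conditional probability at most $12\sqrt s$.

If no vertex outside $W$ is reached exactly once, there are at least $h/2$ bad steps. This has probability at most $2^h(12\sqrt s)^{h/2}\le s^{h/5}\le s^{2\tau}$. The union bound over $\mathcal U$ and $W$ is at most
$$2^k\sum_{1\le\tau\le2\gamma_0N}(e\tau/N)^\tau,$$
which tends to zero as $n\to\infty$.

### 2.2. When $\gamma\ge\gamma_0$

For large $n$, (2.2) now gives
$$\alpha\,G(d_0\gamma(1-\gamma))\le\gamma\log(3/\gamma). \tag{2.4}$$
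If $\gamma\le1/d_0$, the left side is at least of order $d_0^{2/3}\gamma$, while the right side is $O(d_0^{1/2}\gamma)$. If $1/d_0\le\gamma\le d_0^{-1/2}$, the left side is at least of order $d_0^{-1/3}$, while the right side is $O(d_0^{-1/2}\log d_0)$. Both cases are impossible.

Thus $\gamma>d_0^{-1/2}$, and (2.4) gives $\gamma\ge\alpha/3$, so $\gamma$ is at least of order $d_0^{-1/3}$. It follows that
$$G(d_0\gamma(1-\gamma))\ge\tfrac13\log d_0-O(1),\qquad\log(3/\gamma)\le\tfrac13\log d_0+O(1).$$
Since $\gamma\le\alpha$, a second use of (2.4) yields $\gamma=O(d_0^{-1/3})$ and
$$\gamma(1-\gamma)=(1-o(1))\alpha. \tag{2.5}$$
By (2.1), $\chi(D)\ge\frac12\log(2\pi d_0\alpha)-o(1)$. This proves Proposition 2.3 when $d_*=d_0$.

### 2.3. When $A$ is assortative

Put $z_i=(\sum_ja_{ij}\alpha_j)^{1/2}$, so that $z_i^2\ge d_0\alpha\to\infty$. By (2.5),
$$z_i^2-u_i\le C_0d_0\big(\alpha-\gamma(1-\gamma)\big)=o(z_i^2).$$
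If $D$ has degree $r$, then $\sum_ja_{ij}q_{ij}=r$, and (1.1) gives $\kappa_i\ge(\sqrt r-z_i)^2$. Let $z$ be the random variable equal to $z_i$ with probability $w_i$. By (2.1),
$$\chi(D)\ge\tfrac14\operatorname{Var}z+\mathbf E\log z+\tfrac12\log(2\pi)-o(1).$$
Taylor's theorem gives $\mathbf E\log z\ge\frac12\log\mathbf Ez^2-\operatorname{Var}z/(d_0\alpha)$. Finally, positive semidefiniteness gives
$$\mathbf Ez^2=\frac1{k\alpha}\sum_{i,j}a_{ij}\alpha_i\alpha_j\ge d\alpha.$$
This completes the proof of Proposition 2.3. ∎

## 3. Almost sure existence of spurious communities

Our second main result shows that the constants of Theorem 2.1 are sharp for assortative matrices. It does not itself require $A$ to be assortative.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $r_0$ such that the following hold.*

1. *If $d\ge r_0$, then a.a.s. there is a regular set with at least $(1-\varepsilon)(e^2/2\pi d)^{1/3}N$ vertices that is not a union of clusters.*
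2. *Suppose that $r=d/k\ge r_0$ is an integer, $1\le m\le k$, and $k^3\ge(1+\varepsilon)\,2\pi d\,e^{-2\psi(m/k)}$. Then a.a.s., for $rn$ even, there are exponentially many families of $m$ disjoint $r$-regular spurious communities.*

It suffices to prove the following.

**Proposition 3.2.** *Let $\varepsilon\in(0,1)$, let the integer $r$ be large in terms of $\varepsilon$, and put $\alpha=r/d$. Suppose that $1\le m\le1/\alpha$ and*
$$\log(1/\alpha)+\psi(m\alpha)\ge\tfrac12\log(2\pi r)+\varepsilon. \tag{3.1}$$
*Let $s_n=\alpha N+O(1)$ be integers with $rs_n$ even, and with $s_n=\alpha N$ if $m\alpha=1$. Then a.a.s. there are exponentially many families of $m$ disjoint $r$-regular sets of size $s_n$, each meeting every cluster in $\alpha n+O(1)$ vertices.*

For part (1) of the theorem, take $m=1$ and $r=\lfloor(1-\varepsilon/2)(e^2d^2/2\pi)^{1/3}\rfloor$. For part (2), take $\alpha=1/k$ and $s_n=n$. In both cases (3.1) holds with a smaller $\varepsilon$.

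Throughout the proof we write
$$b=\mathbf P[\mathrm{Bin}(d,\alpha)=r],\qquad\beta=\log(1/b),\qquad L=\log(1/\alpha),\qquad\eta=(\log r)^{-4}.$$
By (3.1), $\alpha\le e/\sqrt{2\pi r}$. Hence $\beta=\frac12\log(2\pi r)+o(1)$ as $r\to\infty$.

### 3.1. The colourings to be counted

The colours are $1,\dots,m$, each of mass $\nu(x)=\alpha$, and $0$, of mass $\nu(0)=1-m\alpha$. Colour $0$ is omitted if its mass is zero. A star is *admissible* if $x=0$ or exactly $r$ of its ports show $x$. A label $(x,y)$ is *free* unless $x=y\neq0$. The free labels form a connected, non-bipartite graph on the colours, since either $0$ is present or $m\ge3$.

Let $\mu$ be the following law on stars. Draw $x$ from $\nu$, and then draw the $y_p$ independently from $\nu$, conditioned on admissibility. Since $r=\alpha d$, every label has law $\nu\otimes\nu$. By (1.2), the profile $(\mu,\dots,\mu)$ has value
$$\varphi=H(\nu)-m\alpha\beta=m\alpha\big(L+\psi(m\alpha)-\beta\big)>0.$$

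We need an attainable profile $\mu^{(n)}=\mu+O(1/n)$ with classes of size $s_n$. Choose integers $n_{i,x}=n\nu(x)+O(1)$ with $\sum_xn_{i,x}=n$, and with $\sum_in_{i,x}=s_n$ for $x\ne0$. Next choose label counts $E(i,x;j,y)=na_{ij}\nu(x)\nu(y)+O(1)$, symmetric and even on the diagonal, such that
$$\sum_jE(i,x;j,x)=rn_{i,x}\quad(x\neq0),\qquad\sum_yE(i,x;j,y)=a_{ij}n_{i,x}.$$

To see that this is possible, recall that integer demands at the vertices of a connected graph can be met by signed integer edge weights, with loops counting twice. The only condition is that the total is even if the graph is non-bipartite, or that the two sides have equal totals if it is bipartite. Apply this to the rounding errors, first on the complete graph with loops on $[k]$ for each $x\ne0$, and then on the free labels for each pair $i\le j$. The conditions hold because $rs_n$ and $a_{ii}n$ are even.

Finally, round $n\mu$ to star counts with $n_{i,x}$ centres of colour $x$ in $\mathcal C_i$. The label counts $E$ are reached by $O(1)$ swaps of two ports within a star, followed by $O(1)$ changes of one free label to another.

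Let $Z$ count the colourings with profile $\mu^{(n)}$. Then $\mathbf EZ=e^{N\varphi+o(n)}$.

### 3.2. When two constraints meet at a vertex

In §3.2 and §3.3, $o(1)$ refers to $r\to\infty$.

**Lemma 3.3.** *Let $(X_p,Y_p)$, $p\le d$, be independent pairs of indicators. Put $u_p=\mathbf EX_p$, $v_p=\mathbf EY_p$ and $w_p=\mathbf EX_pY_p$, and suppose that $\sum u_p=\sum v_p=r$. Set*
$$t=\frac1r\sum_pw_p,\qquad\Delta=\sum_p\big[(u_p-\alpha)^2+(v_p-\alpha)^2+(w_p-\alpha^2)^2\big],$$
*and $R=b^{-2}\,\mathbf P[\sum X_p=\sum Y_p=r]$. If $t\le1-\eta$, then for an absolute constant $C$,*
$$\log R\le C(\log\log r)(t-\alpha)^2+r^{-1/2}\Delta.$$

*Proof.* If $\Delta>\eta r/4$, the bound $\log R\le2\beta$ suffices. Assume that $\Delta\le\eta r/4$.

With $\zeta_l=e^{i\xi_l}-1$, the characteristic function of the $p$-th pair is $f+\delta_p$, where
$$f=(1+\alpha\zeta_1)(1+\alpha\zeta_2),\qquad\delta_p=(u_p-\alpha)\zeta_1+(v_p-\alpha)\zeta_2+(w_p-\alpha^2)\zeta_1\zeta_2.$$
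For $s\in[0,1]$, let $F(s)$ be the probability that both sums equal $r$ when the characteristic functions are $f_p=f+s\delta_p$. These interpolated laws satisfy the same hypotheses. In terms of their probabilities and parameters,
$$|f_p|^2\le1-2P_p(00)\big[P_p(10)(1-\cos\xi_1)+P_p(01)(1-\cos\xi_2)\big]$$
and
$$\sum_pP_p(00)P_p(10)\ge\sum_p(u_p-w_p)(1-u_p-v_p)\ge r(1-t)-2\alpha r-\tfrac32\Delta\ge\frac{\eta r}2.$$
The same bound holds with $01$ in place of $10$.

Let $\mathcal P$, $\mathcal P_p$ and $\mathcal P_{pp'}$ be the products of $f_1,\dots,f_d$ with the indicated factors omitted. On $[-\pi,\pi]^2$ they are all $O(e^{-c\eta r|\xi|^2})$. Fourier inversion gives $R=O(1/\eta)$, which proves the lemma when $t\ge\frac12$.

If $t<\frac12$, the same calculation bounds the products by $O(e^{-cr|\xi|^2})$. We have $F(0)=b^2$. Also $F'(0)=0$, because $\mathrm{Bin}(d-1,\alpha)$ gives mass $b$ to both $r-1$ and $r$.

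The second derivative of $\mathcal P$ in $s$ is $\mathcal P''=\sum_{p\ne p'}\delta_p\delta_{p'}\mathcal P_{pp'}$. Multiplying by $f^2=(f_p-s\delta_p)(f_{p'}-s\delta_{p'})$ gives
$$f^2\mathcal P''=\mathcal P\sum_{p\neq p'}\delta_p\delta_{p'}-2s\sum_p\delta_p^2\mathcal P_p\sum_{p'\ne p}\delta_{p'}+s^2\sum_{p\ne p'}\delta_p^2\delta_{p'}^2\mathcal P_{pp'}.$$
Here $|f|\ge\frac12$, $|\delta_p|\le2$, $\sum\delta_p=r(t-\alpha)\zeta_1\zeta_2$ and $\sum|\delta_p|^2=O(\Delta|\xi|^2)$. Therefore
$$|\mathcal P''|=O\Big(\big[(r^2(t-\alpha)^2+\Delta^2)|\xi|^4+\Delta|\xi|^2\big]e^{-cr|\xi|^2}\Big).$$
Integrating, and using $b^2\asymp1/r$ and $\Delta\le r$, we obtain $R\le1+O((t-\alpha)^2+\Delta/r)$. ∎

Taking the $Y_p$ to be Bernoulli$(\alpha)$ and independent of the $X_p$ gives, in particular,
$$\log\Big(b^{-1}\mathbf P\Big[\sum X_p=r\Big]\Big)\le2r^{-1/2}\sum_p(u_p-\alpha)^2. \tag{3.2}$$

### 3.3. When two colourings are correlated

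We regard a pair of colourings as one colouring with colours $z=(x,x')$.

**Lemma 3.4.** *There is $c>0$, independent of $n$, such that every profile $\Pi$ in which each $\Pi_i$ has both marginals $\mu$ satisfies*
$$2\varphi-\Phi(\Pi)\ge c\sum_i\|\Pi_i-\mu\otimes\mu\|^2.$$

*Proof.* Let $E_z$ be the event that both stars are admissible. Let $R_{i,z}=Q_{i,z}(E_z)/b^{l}$, where $l$ is the number of nonzero coordinates of $z$, and put $I_i=\mathrm{KL}(\nu_i\|\nu\otimes\nu)$. By (1.2) and (1.3),
$$2\varphi-\Phi(\Pi)=\frac1k\sum_i\Big[I_i+\sum_z\nu_i(z)\Big(\frac{\kappa_{i,z}}2-\log R_{i,z}+\mathrm{KL}\big(\Pi_i(\cdot|z)\,\|\,Q_{i,z}(\cdot|E_z)\big)\Big)\Big]. \tag{3.3}$$

*Step 1: bounding $R$.* If $z$ has a zero coordinate, (3.2) and Pinsker's inequality give $\log R_{i,z}\le\kappa_{i,z}/4$.

For $z\in[m]^2$, put $\rho_j(z)=\nu_j(z)/\alpha\in[0,1]$. Let $\ell=2C\log\log r+3$ and
$$\Gamma(\rho)=\begin{cases}\ell(\rho-\alpha)^2&\text{if }\rho<1-\sqrt\eta,\\ \beta+\varepsilon/4&\text{otherwise.}\end{cases}$$
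We claim that
$$\log R_{i,z}\le\frac{\kappa_{i,z}}4+\sum_j\frac{a_{ij}}d\,\Gamma(\rho_j(z)). \tag{3.4}$$

Drop the subscripts $i,z$. Let $X_p$ and $Y_p$ indicate, under $Q$, that port $p$ shows $x$ in the first colouring and $x'$ in the second, respectively. Let $\bar\rho$ and $S$ be the averages of $\rho_j$ and $(\rho_j-\alpha)^2$ with weights $a_{ij}/d$. Pinsker's inequality gives $\Delta\le2\kappa+2\alpha rS$. Convexity and (1.1) give
$$\kappa\ge d\,\mathrm{kl}(\alpha t\|\alpha\bar\rho)\ge r(t-\bar\rho)^2/2,$$
so that $(t-\alpha)^2\le4\kappa/r+2S$. There are three cases.

- If $t\le1-\eta$, Lemma 3.3 gives $\log R\le\kappa/4+\ell S$. This implies (3.4), since $\ell\le\beta$.
- If $t>1-\eta$ and $\bar\rho\le1-2\eta$, then $\kappa\ge r\eta^2/2\ge8\beta\ge4\log R$.
- If $\bar\rho>1-2\eta$, Markov's inequality shows that the sum in (3.4) is at least $(1-2\sqrt\eta)(\beta+\varepsilon/4)\ge\beta$. On the other hand, (3.2) gives $\log R\le\beta+\kappa/4$.

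This proves (3.4). Now put $\hat\rho=\alpha+|\rho-\alpha|\ge\rho$. Both $\hat\rho$ and $\Gamma(\rho)$ are nondecreasing functions of $|\rho-\alpha|$, so $\sum_{i,j}a_{ij}(\hat\rho_i-\hat\rho_j)(\Gamma(\rho_i)-\Gamma(\rho_j))\ge0$. Hence, for each $z\in[m]^2$,
$$\sum_{i,j}\frac{a_{ij}}d\rho_i\Gamma(\rho_j)\le\sum_i\hat\rho_i\Gamma(\rho_i). \tag{3.5}$$

*Step 2: bounding $I_i$.* Fix $i$ and drop it from the notation. Call $z\in[m]^2$ *full* if $\rho(z)\ge1-\sqrt\eta$. The $m'$ full cells lie in distinct rows and columns, so $m'\le m$.

In each colouring, merge all colours that do not belong to a full cell. Each merged colouring has entropy $m'\alpha(L+\psi(m'\alpha))$. The conditional entropy of one given the other is at most
$$m'\alpha\big(H(\sqrt\eta)+\sqrt\eta L\big)+m'\alpha\sqrt\eta\log\frac e{\alpha\sqrt\eta}.$$
The first term comes from Fano's inequality for the $m'$ unmerged colours. The second bounds the contribution of the merged colour, whose joint mass with each unmerged colour is at most $\alpha\sqrt\eta$. Since $I$ is a mutual information, data processing and (3.1) give
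$$I\ge m'\alpha\big[(1-2\sqrt\eta)(L+\psi(m\alpha))-o(1)\big]\ge m'\alpha(\beta+\varepsilon-o(1)).$$

We also have $I\ge\alpha\sum_{z\in[m]^2}h(\rho(z))$, where $h(\rho)=\rho\log(\rho/\alpha)-\rho+\alpha$. On a full cell, $h(\rho)\ge\rho L-1\ge\beta-3$. Averaging the two bounds with weights $1-\varepsilon/8$ and $\varepsilon/8$ yields
$$I\ge m'\alpha\Big(\beta+\frac\varepsilon3\Big)+\frac{\varepsilon\alpha}8\sum_{z\text{ not full}}h(\rho(z)).$$

If $\rho\le\sqrt\alpha$, then $h(\rho)\ge(\rho-\alpha)^2/(2\hat\rho)$, so $\hat\rho(\rho-\alpha)^2\le2\alpha h(\rho)$. If $\rho>\sqrt\alpha$, then $\hat\rho(\rho-\alpha)^2\le\rho\le h(\rho)/(L/2-1)$. As $\ell=o(L)$, it follows that $\hat\rho\,\Gamma(\rho)\le\varepsilon h(\rho)/16$ on cells that are not full. Thus, for some $c_1>0$ depending only on $\beta$ and $\varepsilon$,
$$\alpha\sum_{z\in[m]^2}\hat\rho(z)\Gamma(\rho(z))\le(1-c_1)I. \tag{3.6}$$

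*Step 3: conclusion.* Substituting (3.4)–(3.6) into (3.3), we obtain
$$2\varphi-\Phi(\Pi)\ge\frac1k\sum_i\Big[c_1I_i+\sum_z\nu_i(z)\Big(\frac{\kappa_{i,z}}4+\mathrm{KL}\big(\Pi_i(\cdot|z)\,\|\,Q_{i,z}(\cdot|E_z)\big)\Big)\Big].$$
Suppose the left side equals $\delta^2$ with $\delta$ small. Pinsker's inequality shows successively that the $\nu_i$ and the $q_{ij}(\cdot|z)$ are within $O(\delta)$ of $\nu\otimes\nu$, and that the $\Pi_i$ are within $O(\delta)$ of $\mu\otimes\mu$. For $\delta$ bounded below, the assertion is trivial. ∎

### 3.4. When two colourings are nearly independent

We now compute the limit of $\mathbf EZ^2/(\mathbf EZ)^2$. The *table* $M$ of two labellings of the half-edges counts, for each type, the half-edges carrying each pair of labels. Consider two independent uniform labellings with the label counts of $\mu^{(n)}$. Denote the law of their table by

- $\mathbf P_0$, if there is no further restriction;
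- $\mathbf P_V$, if they come from assignments of stars with profile $\mu^{(n)}$;
- $\mathbf P_E$, if they are compatible with a fixed matching.

The probability that two labellings are both compatible with the random matching depends only on $M$. By Bayes' formula, it is $\mathbf P_E(M)/\mathbf P_0(M)$ times the square of the probability for one labelling. Hence
$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}=\sum_M\frac{\mathbf P_V(M)\,\mathbf P_E(M)}{\mathbf P_0(M)}. \tag{3.7}$$

Let $U$ be the lattice of integer combinations of labels with sum zero, and let $J$ reverse types and labels. The law $\mathbf P_0$ lives on a coset of $\Lambda_0=\bigoplus_{(i,j)}U\otimes U$. The law $\mathbf P_E$ lives on a coset of the sublattice $\Lambda_E$ of $J$-invariant tables with even entries in the cells fixed by $J$.

Under $\mathbf P_V$, the table is a linear image of the joint star counts $n\Pi$. These lie in a coset of the lattice $\tilde\Lambda$ of integer tables with zero margins, indexed by pairs of admissible stars in each cluster. Let $\Lambda_V\subset\Lambda_0$ be the image of $\tilde\Lambda$.

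**Lemma 3.5.** $\Lambda_V+\Lambda_E=\Lambda_0$.

*Proof.* For admissible stars $\sigma,\sigma',\tau,\tau'$, the lattice $\Lambda_V$ contains $\sum_p(\sigma_p-\sigma'_p)\otimes(\tau_p-\tau'_p)$, where $\sigma_p$ is the label at port $p$. Let $U_2$ be generated by the differences $(x,y)-(x,y')$, and $U_1$ by those in which both labels are free.

Taking $\sigma,\sigma'$ to differ at one port only, we obtain $U_1\otimes U$ in every type, and likewise $U\otimes U_1$. Swapping ports $p,p'$ in $\sigma$ and ports $p,p''$ in $\tau$, with $p'\neq p''$, we obtain $U_2\otimes U_2$.

Since $M+JM\in\Lambda_E$ for $M\in\Lambda_0$, the sum $\Lambda_V+\Lambda_E$ is invariant under $J$. It therefore contains $U'\otimes U$ and $U\otimes U'$, where $U'=U_1+JU_1$. As the graph of free labels is connected and non-bipartite, $U'$ contains every difference of free labels. Hence $U=U'+U_2$, and the lemma follows. ∎

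By Stirling's formula, $n\Pi$ under $\mathbf P_V$ and $M$ under $\mathbf P_0$ and $\mathbf P_E$ satisfy Gaussian local limit theorems on their lattices. We identify the covariances. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\nu\otimes\nu)$. For labellings $\omega,\omega'$, use the coordinates
$$(a_{ij}n)^{-1/2}\sum_{h\text{ of type }(i,j)}f(\omega_h)f'(\omega'_h),$$
with $f,f'$ in an orthonormal basis of $\mathcal H$. In these coordinates $J=J_0\otimes J_1\otimes J_1$, where $J_0$ reverses types and $J_1$ reverses labels.

Under $\mathbf P_0$ the limiting covariance is the identity $I$. Under $\mathbf P_E$ the table is $J$-invariant and the exponent in Stirling's formula is halved, so the covariance is $\Sigma_E=I+J$. Under $\mathbf P_V$, separating equal ports from distinct ports at a vertex gives $\Sigma_V=I+K$. Here $K=K_0\otimes T\otimes T$, where
$$K_0\big((i,j),(i',j')\big)=\mathbf 1_{i=i'}\big(\sqrt{a_{ij}a_{ij'}}-\mathbf 1_{j=j'}\big),\qquad\langle f,Tf'\rangle=\mathbf E_\mu f(x,y_1)f'(x,y_2).$$

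**Lemma 3.6.** $\mathbf EZ^2/(\mathbf EZ)^2\to\det(I-KJ)^{-1/2}$.

*Proof.* Write (3.7) as a sum over $\Pi$. Each term equals
$$n^{O(1)}\exp\big(-N[2\Phi(\mu^{(n)})-\Phi(\Pi)]\big).$$
By Lemma 3.4 and compactness, the terms outside any fixed neighbourhood of $\mu\otimes\mu$ are negligible.

On profiles with marginals $\mu^{(n)}$, the bracket is a linear combination of relative entropies with respect to product laws. It therefore vanishes, together with its gradient, at $\mu^{(n)}\otimes\mu^{(n)}$. By Lemma 3.4 and continuity, its Hessian is uniformly positive definite nearby.

The sum runs over a coset of the kernel of the difference map $\tilde\Lambda\oplus\Lambda_E\to\Lambda_0$, which is onto by Lemma 3.5. Thus the powers of $n$ and the covolumes in the three local limit theorems combine to give exactly the cell volume of the rescaled kernel. So (3.7) is a Riemann sum with a Gaussian dominating function.

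Let $G_V,G_E$ be independent centred Gaussians with covariances $\Sigma_V,\Sigma_E$, and let $\phi$ be the standard Gaussian density. The limit of the sum is the density of $G_V-G_E$ at zero, multiplied by $\mathbf E[1/\phi(G_E)\mid G_V=G_E]$.

The matrix $\Sigma=\Sigma_V+\Sigma_E$ is invertible by Lemma 3.5, and the conditional covariance of $G_E$ is $\Sigma_E\Sigma^{-1}\Sigma_V$. The limit is therefore
$$\big[\det\Sigma\,\det(I-\Sigma_E\Sigma^{-1}\Sigma_V)\big]^{-1/2}=\det(\Sigma-\Sigma_V\Sigma_E)^{-1/2}=\det(I-KJ)^{-1/2}.\qquad∎$$

### 3.5. Conditioning on short cycles

We use Janson's theorem [10, Theorem 1] in the following form. Suppose that $X_1,X_2,\dots$ converge jointly to independent Poisson variables with means $\lambda_l$. Suppose that under the measure biased by $Z$ they do so with means $\lambda_l(1+\delta_l)$, where $\delta_l>-1$. If
$$\mathbf EZ^2/(\mathbf EZ)^2\to\exp\sum_l\lambda_l\delta_l^2<\infty,$$
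then $Z/\mathbf EZ$ converges in law to an almost surely positive variable. Indices with $\lambda_l=0$ are omitted.

Let $X_l$ count the cycles of length $l$. The biased measure is obtained by choosing an assignment of stars and then a uniform compatible matching. Both measures are thus configuration models with finitely many types, and the usual factorial moment calculation gives the Poisson limits. Summing over the clusters and ports along a cycle gives
$$\lambda_l=\frac1{2l}\operatorname{tr}(K_0J_0)^l.$$
Under the biased measure we also sum over colours. With cyclic indices, this multiplies the mean by
$$1+\delta_l=\sum_{x_1,\dots,x_l}\prod_{t=1}^l\frac{\mu(x=x_t,\ y_1=x_{t-1},\ y_2=x_{t+1})}{\nu(x_t)\nu(x_{t+1})}=1+\operatorname{tr}_{\mathcal H}(TJ_1)^l.$$
The monochromatic terms are positive, so $\delta_l>-1$.

It remains to show that $KJ$ has spectral radius less than $1$. The nonnegative matrix $K_0J_0$ has the positive eigenvector $(\sqrt{a_{ij}})$ with eigenvalue $d-1$, so this is its spectral radius.

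Let $P_1$ be conditional expectation given $x$. Let $P_2$ be the orthogonal projection onto the span of the functions $f_c=\mathbf 1_{x=c}(\mathbf 1_{y=c}-\alpha)$, $c\in[m]$. Given $x\ne0$, the indicators that two ports show $x$ have correlation $-1/(d-1)$, and given all these indicators the other colours are independent. Hence $T=P_1-P_2/(d-1)$.

On $\mathcal H$ we have $P_1J_1P_1=0$. Also $\|f_c\|^2=\alpha^2(1-\alpha)$ and $P_1J_1f_c=\alpha(\mathbf 1_{x=c}-\alpha)$, which gives $\|P_1J_1P_2\|^2\le\alpha/(1-\alpha)$. The spectral radius of $KJ$ is therefore at most
$$(d-1)\|TJ_1T\|\le2\sqrt{\frac\alpha{1-\alpha}}+\frac1{d-1}<1.$$
Consequently
$$\sum_l\lambda_l\delta_l^2=\sum_l\frac{\operatorname{tr}(KJ)^l}{2l}=-\frac12\log\det(I-KJ).$$
By Lemma 3.6, Janson's theorem applies, and a.a.s. $Z\ge e^{N\varphi/2}$. This proves Proposition 3.2, and with it Theorem 3.1. ∎
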